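# BACKGROUND NODES LOWER THE THRESHOLD FOR EXTRACTING MANY SMALL COMMUNITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Background nodes, which belong to no community, are usually regarded as an obstacle to community discovery. We ask how their proportion affects the signal needed to extract many small communities in polynomial time. Without background nodes, the benchmark is the Kesten–Stigum bound $\lambda=1$ on the signal-to-noise ratio. We prove that if a proportion $\phi_0>0$ of the nodes are background nodes, then all communities and the background can be recovered exactly in polynomial time whenever
$$\lambda>\lambda_c=\Big[\mathbb E\,\frac{1}{1-\phi_0+\phi_0e^{-Z-1/2}}\Big]^{-1},\qquad Z\sim N(0,1),$$
under polylogarithmic conditions on sizes and degrees. This threshold is always below one, and it equals $1/e$ when $\phi_0=1$. We also show that it is the exact threshold for local algorithms that are given a few labels. Finally, the Kesten–Stigum bound can still be crossed when most of the nodes are wired arbitrarily among themselves, provided that a positive proportion are background nodes.

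*Key words and phrases:* background nodes, community extraction, Kesten–Stigum bound, refinement algorithm.

## 1. Introduction

Many networks consist of small, tightly connected groups together with a large number of nodes that belong to no group. Community extraction aims to find the groups and to leave the remaining nodes, the background, unassigned. The problem was introduced by Zhao et al. (2011) and extended to multilayer networks by Wilson et al. (2017).

Yuan, Liu, Li and Ma (hereafter Yuan et al.) studied it under a stochastic block model (SBM) with $K-1$ communities, in which a background node connects to every node with the same probability $q$. For $K=2$ they found the asymptotic minimax risk and attained it by an initialization followed by a leave-one-out refinement. They left $K>2$ open. They also observed that the $K$th eigenvector of the adjacency matrix can be too weak to use, and their spectral initialization discards it.

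That observation suggests a question. Suppose there are many communities, each with about $k\ll n$ nodes and internal edge probability $p$, and all other pairs connect with probability $q$. Put
$$\lambda=\frac{k^2(p-q)^2}{nq(1-q)}.$$
The weak $K$th eigenvector is then the contrast between the background and the union of the communities. It does not distinguish one community from another. Can the presence of a background nevertheless make the communities easier to tell apart, and by how much?

Earlier work covers the two extremes. With no background, the Kesten–Stigum (KS) bound $\lambda=1$ is the conjectured limit of efficient recovery (Decelle et al., 2011). For a growing number of communities, Chin et al. (2025) gave an algorithm for partial recovery above this bound in sparse networks. They also showed that low-degree polynomials fail below it when $K\le n^{1/2-\Omega(1)}$. With a single community, belief propagation succeeds down to $\lambda=1/e$ (Deshpande and Montanari, 2015; Montanari, 2015; Hajek et al., 2018), and Sohn and Wein (2025) proved a matching low-degree bound.

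Between the extremes, the convex program of Chen and Xu (2016) allows many communities and background nodes, but it needs $\lambda$ to exceed a large constant. For $p\asymp q\le1/2$, Assumption 1 of Yuan et al. amounts to $\lambda/\log(n/k)\to\infty$. Zhang et al. (2016) showed by cavity calculations that unequal degrees can help in block models with a few groups.

In this paper we obtain an explicit threshold $\lambda_c$ for every positive proportion of background nodes. Above it, a polynomial-time algorithm recovers every community exactly. Below it, local algorithms fail even when some labels are revealed. For example, $\lambda_c\approx0.83$ when half of the nodes are background nodes.

We also allow *irregular* nodes, among which the graph is arbitrary. The threshold rises, but stays below one. For comparison, the efficient method of Charikar et al. (2017) needs $\lambda\gg(n/k)\log(n/k)$. Their adversary is stronger than ours, since it controls all pairs outside one community and may look at the other edges.

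The proof has to overcome three difficulties. First, the background cannot be identified at the outset. We therefore give each node a weight that reflects the evidence that it lies in some community, using a recursion of the kind introduced by Deshpande and Montanari (2015). Second, the identity of a community must be amplified from a signal of size $k^{-1/2}$ over about $\log n$ nonlinear steps. We keep each step independent of its inputs by colour coding (Alon et al., 1995; Hopkins and Steurer, 2017). The messages are vectors of bounded length, as in Javanmard et al. (2016), and directions of large variance are set aside, as in Lai et al. (2016). Finally, weights and messages are computed from the same edges, which could create a bias much larger than the signal. We remove this bias by a projection and an exchangeability identity.

Section 2 describes the model and the algorithms, and Section 3 states their guarantees. Section 4 concludes. All proofs are in the Supplementary Material that follows it.

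## 2. Algorithms for community extraction

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\mathbf e_j$ for the $j$th coordinate vector. Throughout, $Z$ is standard normal with distribution function $\Phi$. The constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every fixed $a$. All such bounds below are uniform, so polynomially many of them may be combined.

### 2.2 SBM with many communities

Each node has a label $\boldsymbol c(i)\in\{0,1,\dots,K\}$. Labels $1,\dots,K-1$ denote communities, $K$ denotes the background, and $0$ denotes irregular nodes. Let $0<q<p\le1$. The adjacency matrix $\boldsymbol A$ is symmetric with zero diagonal. For the pairs $i<j$ that are not both irregular,
$$A_{ij}\overset{ind}{\sim}\begin{cases}\mathrm{Bern}(p),&\boldsymbol c(i)=\boldsymbol c(j)\in[K-1],\\ \mathrm{Bern}(q),&\text{otherwise.}\end{cases}\tag{2.1}$$
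The graph on the irregular nodes is arbitrary and unknown, but is fixed before the other edges are drawn. Without irregular nodes, (2.1) is the model of Yuan et al. with a common within-community probability $p$ and all other probabilities equal to $q$.

We take $k,p,q$ and the limiting proportions of the three kinds of nodes as known. Put
$$\Delta=p-q,\quad \Lambda=k\Delta,\quad v=q(1-q),\quad \tau=\frac{p+q}2,\quad \rho=\log^{-4}n,\quad\kappa=\log^{10}n,\quad B=\frac{\Lambda}{\kappa^4}.$$
Thus $\lambda=\Lambda^2/(nv)$.

### 2.3 Refinement algorithm

The refinement uses robust mean estimation. The following is the Euclidean case of the main algorithmic theorem of Steinhardt et al. (2018), restated in terms of an operator norm.

**Fact 1.** *Suppose that the points $y_1,\dots,y_N$ include an unknown subset $G$ for which the matrix with rows $y_i-\theta$, $i\in G$, has operator norm at most $B$. There are polynomial-time algorithms with the following guarantees.*

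*(a) Given an integer $g\le|G|$, the output is within $O(BN/g^{3/2})$ of $\theta$ with probability $\Omega(g/N)$.*

*(b) Given $\delta\le1/4$ with $|G|\ge(1-\delta)N$, the output is within $O(B\sqrt{\delta/N})$ of the mean of the points in $G$.*

To *threshold* a vector is to take the set of its coordinates that are at least $\tau$. Like the procedures of Gao et al. (2017) and Yuan et al., Algorithm 1 leaves out each node in turn.

**Algorithm 1. (Refinement)**

**Input:** $\boldsymbol A$, a number $L$ of colours and an initialization algorithm.

**Output:** A family of disjoint sets of nodes.

Carry out steps 1–4 for each $o\in[n]$, setting $\hat S(o)=\emptyset$ if a step fails.

1. *(Initialization)* Colour the nodes other than $o$ independently and uniformly, with colour classes $V_1,\dots,V_L$. Run the initialization algorithm to obtain a set $\mathcal X$ of vectors in the unit ball of $\mathbb R^n$.

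2. *(Screening)* For each $x\in\mathcal X$ and $\ell\in[L]$, let $U=\{j\in V_\ell:|x_j|\ge\rho/(4\sqrt k)\}$. Apply Fact 1(a) $n$ times to the rows of $\boldsymbol A_{U\times U}$ with $g=\lceil k/\kappa\rceil$, and threshold each output to obtain a set $T\subset U$. Among all resulting triples $(\ell,U,T)$ with $|T|\ge k/\kappa$, keep one that maximizes $|T|^{-1}\sum_{j\in T}A_{oj}$.

3. *(Purification)* For $h=0,\dots,\lceil\log_2n\rceil$, apply Fact 1(b) with $\delta=2^{-h-2}$ to the rows of $\boldsymbol A_{T\times U}$, and replace $T$ by the thresholded output.

4. *(Voting)* Let $T'=\{j\in V_\ell:\sum_{i\in T}A_{ij}\ge\tau|T|\}$ and $\hat S(o)=\{j\in[n]:\sum_{i\in T'}A_{ij}\ge\tau|T'|\}$.

Return every set $T$ that has at least $k/2$ nodes, has edge density at least $\tau$, and satisfies $\hat S(o)=T$ for all $o\in T$.

### 2.4 Initialization algorithm

The initialization depends on a constant $\varepsilon\in(0,1/10)$ and a step function $f:\mathbb R\to[0,1]$ with finite range $F$. Let $m=\mathbb Ef(Z+1)$. For $\mu\in[0,1]$ define
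$$f_\mu(y)=\mathbb Ef\big(\mu y+1-\mu^2+\sqrt{1-\mu^2}\,Z\big),$$
so that $f_0\equiv m$ and $f_1=f$. Set
$$\mu_0=0,\qquad\mu_t^2=\min\{1,(1+\varepsilon)e^{\mu_{t-1}^2-1}\}.$$
Since $e^{x-1}\ge x$, there is a first index $t_0$, depending only on $\varepsilon$, from which $\mu_t=1$.

Let $L=\lceil2\varepsilon^{-2}\log n\rceil$ and $L_0=\lceil L/(1+\varepsilon)\rceil$. A set $C\subset[L]$ has *level* $t$ if $|C|=L_0+t$. Write $V_C=\bigcup_{\ell\in C}V_\ell$ and $k_C=k|C|/L$.

**Algorithm 2. (Weighted power iteration)**

**Input:** $\boldsymbol A$, the colouring, $f$ and $\varepsilon$.

**Output:** A set $\mathcal X$ of vectors.

1. *(Weights)* At level $0$, set $w_i^C=m$ for $i\in V_C$. For $C$ of level $t\ge1$, $\ell\in C$ and $i\in V_\ell$, put $D=C\setminus\{\ell\}$ and $w_i^C=f_{\mu_t}(s_i^C)$, where
$$s_i^C=\frac{\mu_t}{mk_D\Delta}\sum_{j\in V_D}(A_{ij}-q)w_j^D+(1-\sigma_D^2)_+^{1/2}Z_i^C,\qquad \sigma_D^2=\frac{\mu_t^2v\sum_{j\in V_D}(w_j^D)^2}{(mk_D\Delta)^2}.$$
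The $Z_i^C$ are independent standard normal variables.

2. *(Messages)* At level $t_0$, set $x_i^C=\mathbf e_i$. Given the messages of a set $D$, let $H_D$ be the span of
   - the eigenvectors of $n^{-1}\sum_{j\in V_D}x_j^D(x_j^D)^\top$ with eigenvalue greater than $\rho$, and
   - the sums $\sum_{j\in V_D:\,w_j^D=y}x_j^D$ for $y\in F$.

   Let $Q_D$ be the orthogonal projection onto $H_D^\perp$. For $C$ of level $t>t_0$, with $\ell,i,D$ as in step 1, set
$$z_i^C=\frac{1+\varepsilon}{mk_D\Delta}\sum_{j\in V_D}(A_{ij}-q)w_j^DQ_Dx_j^D,\qquad x_i^C=\frac{z_i^C}{\max(1,\|z_i^C\|)}.$$

3. Let $\mathcal X$ consist of all the $x_i^C$ and an orthonormal basis of each $H_D$.

There are at most $2^L=n^{O(1/\varepsilon^2)}$ colour sets, so the running time is polynomial. The inputs to the update of node $i$ are computed without any node of its colour.

## 3. Theoretical guarantee of algorithms

### 3.1 Parameter space and threshold

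**Assumption 1.** *We have $k\le n/\log^{100}n$ and $k(p-q)\ge\log^{100}n$. The communities have sizes $(1+o(1))k$, uniformly. The proportions of background, community and irregular nodes converge to $\phi_0>0$, $\phi_1\ge0$ and $\phi_2\ge0$, respectively.*

**Remark 1.** We have not optimized the exponent $100$. The assumption allows dense and sparse networks, and any number of communities from one to order $n/k$.

For measurable $f:\mathbb R\to[0,1]$, define
$$m(f)=\mathbb Ef(Z+1),\qquad\nu(f)=\phi_0\mathbb Ef(Z)^2+\phi_1\mathbb Ef(Z+1)^2+\phi_2,$$
and let
$$\lambda_c=\inf_{f:\,m(f)>0}\frac{\nu(f)}{m(f)^2}.\tag{3.1}$$
Here $m(f)$ is the share of the signal that survives weighting by $f$, and $\nu(f)$ bounds the share of the noise variance that survives.

**Proposition 1.** *Let $\phi_0>0$.*

*(i) We have $\lambda_c<1$. If $\phi_2=0$, then $1/\lambda_c=\mathbb E(\phi_1+\phi_0e^{-Z-1/2})^{-1}$.*

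*(ii) For each $\lambda'>\lambda_c$, there is a step function $f$ with finite range such that $\nu(f)/m(f)^2<\lambda'$ and $|\mathbb E\,Zf(Z+1)|<m(f)$.*

*(iii) For all $f$ and $\mu\in[0,1]$,*
$$\mathbb Ef_\mu(Z+\mu)=m(f),\qquad\phi_0\mathbb Ef_\mu(Z)^2+\phi_1\mathbb Ef_\mu(Z+\mu)^2+\phi_2\le e^{1-\mu^2}\nu(f).$$

Table 1 gives some approximate values.

*Table 1: The threshold $\lambda_c$.*

| Background proportion $\phi_0$ | $0.5$ | $0.9$ | $1$ |
|---|---|---|---|
| The other nodes lie in communities ($\phi_2=0$) | $0.83$ | $0.52$ | $1/e$ |
| Almost all other nodes are irregular ($\phi_1=0$) | $0.94$ | $0.66$ | $1/e$ |

### 3.2 Upper and lower bounds

If $\liminf\lambda>\lambda_c$, we can fix $f$ as in Proposition 1(ii), and then $\varepsilon$, so that for all large $n$,
$$\lambda\ge(1+\varepsilon)^6\,\nu(f)/m(f)^2.\tag{3.2}$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\liminf\lambda>\lambda_c$. Choose $f$ and $\varepsilon$ as above. Then Algorithm 1, initialized by Algorithm 2, runs in polynomial time. W.o.p., uniformly over the graph on the irregular nodes, every community is one of the returned sets. If there are no irregular nodes, then w.o.p. no other set is returned.*

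Thus, without irregular nodes, the whole label vector is recovered up to the names of the communities, at signal strengths below the KS bound.

Next we show that the constant $\lambda_c$ is not an artifact of our algorithm. As in Hajek et al. (2018), we consider local algorithms, which classify a node from its neighbourhood. Such algorithms cannot break the symmetry between communities unaided, so we reveal a few labels, as in Kanade et al. (2016).

Suppose there are no irregular nodes and the labels are independent, each community having probability $\pi_a=\beta=k/n$ and the background having probability $\pi_K=1-(K-1)\beta$. Neighbourhoods of radius $t$ with $(2+np)^t=n^{o(1)}$ are described by the usual Poisson tree. In this tree, a node of type $a$ has $\mathrm{Poisson}(n\pi_bP_{ab})$ children of type $b$, where $P_{ab}\in\{p,q\}$ is given by (2.1). Reveal the type of each non-root node independently with probability $\gamma\beta$. Let $\mathbb P_a^t$ be the law of the first $t$ generations, with their revealed types, when the root has type $a$.

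**Theorem 2.** *Suppose that $\beta\to0$, $(K-1)\beta\to\phi_1=1-\phi_0\in(0,1)$, $q\to0$, $p/q\to1$, and $\lambda$ tends to a positive constant $\lambda_0$.*

*(i) If $\lambda_0<\lambda_c$, then*
$$\limsup_{n\to\infty}\ \sup_{t\ge0}\ \mathrm{TV}(\mathbb P_1^t,\mathbb P_2^t)=O(\sqrt\gamma)\quad\text{as }\gamma\downarrow0.$$

*(ii) If $\lambda_0>\lambda_c$, then for every $\gamma>0$,*
$$\lim_{t\to\infty}\ \lim_{n\to\infty}\ \mathrm{TV}(\mathbb P_1^t,\mathbb P_2^t)=1.$$

**Remark 2.** Below $\lambda_c$, as $\gamma\downarrow0$, no test on the tree, including belief propagation of any depth, distinguishes two communities better than guessing. The regimes of Theorems 1 and 2 overlap, for instance when $\beta=\log^{-100}n$ and $\Lambda=\log^{101}n$. Theorem 1 itself uses no revealed labels.

### 3.3 Theoretical guarantee of the refinement

The refinement needs only a weak correlation with the community.

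**Condition 1.** *We have $L=O(\log n)$. The initialization runs in polynomial time and reads $A_{ij}$ only for coloured nodes $i,j$ of different colours. If $o$ lies in a community, let $u$ be the normalized indicator vector of the other nodes of that community. Then w.o.p. some $x\in\mathcal X$ satisfies $|\langle x,u\rangle|\ge\rho$.*

**Theorem 3.** *If Assumption 1 and Condition 1 hold and $\liminf\lambda>0$, then the output of Algorithm 1 satisfies the conclusions of Theorem 1.*

### 3.4 Theoretical guarantee of the initialization

**Theorem 4.** *Suppose that Assumption 1 and (3.2) hold, with $f$ as in Proposition 1(ii). Then Algorithm 2 satisfies Condition 1.*

Theorem 1 follows from Theorems 3 and 4.

## 4. Conclusion

Among networks with the same $n,k,p,q$, a positive proportion of background nodes allows efficient extraction below the KS bound. The threshold (3.1) connects the constant $1$ of the planted partition model with the constant $1/e$ of a single hidden community.

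Several questions remain. Theorem 2 concerns local algorithms only. We conjecture that $\lambda_c$ is the threshold for all polynomial-time algorithms when $\phi_2=0$, $p/q\to1$ and $k\ge n^{1/2+\Omega(1)}$. For $\phi_2>0$ we do not claim that (3.1) is optimal. Finally, our algorithm uses known parameters and its running time is a polynomial of high degree, so a practical adaptive version would be of interest.

## Supplementary Material

Section S1 proves Proposition 1. Sections S2, S3 and S4 prove Theorems 4, 3 and 2, respectively.

Besides the inequalities of Hoeffding and Bernstein, including the matrix version (Tropp, 2012), we use Talagrand's inequality in the form of Klein and Rio (2005). Let $X_j$ be independent centred random vectors with $\|X_j\|\le b$ and $\sum_j\mathbb E\|X_j\|^2\le a^2$, and suppose that $\sum_j\mathbb E\langle X_j,h\rangle^2\le s^2$ for all unit vectors $h$. Then, with probability at least $1-e^{-\log^2n}$,
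$$\Big\|\sum_jX_j\Big\|\le a+O\big(\sqrt{s^2+ab}\,\log n+b\log^2n\big).\tag{S.1}$$

### S1. Proof of Proposition 1

Let $R(y)=e^{y-1/2}$. Then
$$m(f)=\mathbb E[Rf](Z),\qquad\nu(f)=\mathbb E[(\phi_0+\phi_1R)f^2](Z)+\phi_2.$$
For $b>0$, pointwise minimization shows that
$$f^{(b)}=\min\{1,\ bR/(\phi_0+\phi_1R)\}$$
minimizes $\nu-2bm$. (For $\phi_1=0$ this is a clipped likelihood ratio, as in Huber, 1965.) Hence $f^{(b)}$ minimizes $\nu$ among functions with the same value of $m$. The values $m(f^{(b)})$ cover $(0,1)$, and $f^{(b)}\to1$ as $b\to\infty$. So the infimum in (3.1) may be taken over this family.

(i) Take $f=1-h\,\mathbb I\{y<y_0\}$. At $h=0$ the ratio $\nu/m^2$ equals $1$, and its derivative in $h$ is
$$2(1-\phi_1)\Phi(y_0-1)-2\phi_0\Phi(y_0).$$
This is negative when $y_0$ is sufficiently negative, so $\lambda_c<1$.

If $\phi_2=0$, the Cauchy–Schwarz inequality gives $m^2\le\nu\,\mathbb E[R^2/(\phi_0+\phi_1R)](Z)$. By monotone convergence applied to $f^{(b)}/b$, equality is approached as $b\downarrow0$. A change of measure from $Z$ to $Z+1$ gives the stated formula.

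(ii) The function $f^{(b)}$ is Lipschitz and satisfies $0\le(f^{(b)})'\le f^{(b)}$ almost everywhere. The second inequality is strict on a half-line. Gaussian integration by parts gives $0\le\mathbb E\,Zf^{(b)}(Z+1)<m(f^{(b)})$. Choose $b$ with $\nu/m^2<\lambda'$, and approximate $f^{(b)}$ uniformly by step functions.

(iii) The identity is immediate, and Jensen's inequality gives $\mathbb Ef_\mu(Z+\mu)^2\le\mathbb Ef(Z+1)^2$. With $h=\sqrt{1-\mu^2}$, we have
$$f_\mu(y)=\mathbb E\big[f(\mu y+hZ)e^{hZ-h^2/2}\big].$$
The Cauchy–Schwarz inequality now gives $\mathbb Ef_\mu(Z)^2\le e^{h^2}\mathbb Ef(Z)^2$. ∎

### S2. Proof of Theorem 4

Write $\nu=\nu(f)$, and note that $k\ge\Lambda\ge\log^{100}n$. W.o.p., each colour class contains $(1+o(1))k/L$ nodes of every community. It also contains $(\phi_0+o(1))n/L$, $(\phi_1+o(1))n/L$ and $(\phi_2+o(1))n/L$ nodes of the three kinds. Fix such a colouring.

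Let $\mathcal F_D$ be generated by the edges inside $V_D$ and the variables $Z_j^{D'}$ with $D'\subset D$. All weights, messages and projections indexed by $D$ are $\mathcal F_D$-measurable. If $\ell\notin D$, the edges from the non-irregular nodes of $V_\ell$ to $V_D$ are independent of each other and of $\mathcal F_D$. Below, $D$ denotes $C\setminus\{\ell\}$ whenever $C$ and $\ell$ appear.

**Step 1: the weights.** Let $\psi_t(a)=\mathbb Ef_{\mu_t}(Z+\mu_ta)/m$. These finitely many functions are smooth, with $\psi_t(1)=1$. By Proposition 1(ii), $|\psi_t'(1)|<1$ for $t\ge t_0$.

Take $\delta_t=\delta$ for $t\ge t_0$, where $\delta\le\varepsilon/4$ is a small constant. Then choose $\delta_{t_0-1},\dots,\delta_0\in(0,\delta]$ in turn. In this way we can arrange that, for all $t\ge1$ and $|a-1|\le\delta_{t-1}$,
$$|\psi_t(a)-1|<\delta_t,\qquad\phi_0\mathbb Ef_{\mu_t}(Z)^2+\phi_1\mathbb Ef_{\mu_t}(Z+\mu_ta)^2+\phi_2\le(1+\varepsilon/2)e^{1-\mu_t^2}\nu.\tag{S.2}$$
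The second bound uses Proposition 1(iii). By compactness, the first holds with a constant margin.

Call a set $C$ of level $t$ *balanced* if
$$\sum_{j\in V_C}(w_j^C)^2\le(1+\varepsilon)e^{1-\mu_t^2}\,\nu\,\frac{n|C|}L$$
and if, for every community $S$, the number $a_{S,C}=(mk_C)^{-1}\sum_{j\in S\cap V_C}w_j^C$ satisfies $|a_{S,C}-1|\le\delta_t$. We claim that w.o.p. all sets are balanced. At level $0$ this follows from Proposition 1(iii) with $\mu=0$.

Suppose that $D$ is balanced and has level $t-1$. By (3.2) and $|D|/L\ge(1+\varepsilon)^{-1}$,
$$\frac{v\sum_j(w_j^D)^2}{(mk_D\Delta)^2}\le(1+\varepsilon)^{-4}e^{1-\mu_{t-1}^2}.\tag{S.3}$$
In particular, $\sigma_D^2\le(1+\varepsilon)^{-3}$.

Given $\mathcal F_D$, the score $s_i^C$ has mean $0$ for a background node and mean $\mu_ta_{S,D}$ for $i\in S$. Its variance is $1+O(1/\Lambda)$, because $|p(1-p)-v|\le\Delta$. It is a sum of independent terms of size $O(1/\Lambda)$ and a Gaussian term whose variance is bounded away from zero.

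Averaging over the Gaussian term turns any $[0,1]$-valued test function into a function with three bounded derivatives. Lindeberg's replacement argument therefore shows that $s_i^C$ is within total variation distance $O(1/\Lambda)$ of a normal variable with the same mean and unit variance.

Now apply Hoeffding's inequality, conditionally on $\mathcal F_D$, to the weights and squared weights of the non-irregular nodes of $V_\ell$. Bound the weights of irregular nodes by $1$, and sum over $\ell\in C$. The sampling errors are $o(k)$ for each community and $o(n)$ for the squared weights, so the margins in (S.2) absorb them. The claim follows by induction and a union bound.

**Step 2: one update of the messages.** From now on, $S$ is the community of $o$ with $o$ removed, and $u=\mathbf 1_S/\sqrt{|S|}$. At levels $t\ge t_0$, define
$$M_{C,y}=\frac1{k_C}\sum_{j\in S\cap V_C}\mathbb I\{w_j^C=y\}x_j^C,\qquad M_C=\sum_{y\in F}yM_{C,y},\qquad N_C=\sum_{y\in F}\|M_{C,y}\|.$$

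Let $C$ have level $t>t_0$. Condition on $\mathcal F_D$, and suppose that $D$ is balanced and $N_D\le\log^{-2}n$. The pairs $(w_i^C,z_i^C)$, $i\in S\cap V_\ell$, are then independent and identically distributed. Put $\pi_{D,y}=\mathbb P(w_i^C=y)$. We show that w.o.p.
$$\frac1{k_C}\sum_{i\in S\cap V_\ell}\mathbb I\{w_i^C=y\}x_i^C=\frac{|S\cap V_\ell|}{k_C}\,\frac{(1+\varepsilon)\pi_{D,y}}m\,Q_DM_D+\xi+\zeta,\tag{S.4}$$
where
$$\|\xi\|\lesssim\frac{N_D}{\Lambda L},\qquad\|\zeta\|\lesssim\frac1{\sqrt{kL}},\qquad|\langle\zeta,u\rangle|\lesssim\frac1{\sqrt{kL}\,\log n}.$$

*The message of a community node is rarely shortened.* The mean $\mathbb Ez_i^C=(1+\varepsilon)Q_DM_D/m$ has squared norm $O(\rho)$. By (S.3), the total variance of $z_i^C$ is at most $(1+\varepsilon)^{-2}+O(1/\Lambda)$. By the definition of $Q_D$, its variance in any unit direction is
$$O\{(vn\rho+k\Delta)/\Lambda^2\}=O(\rho).$$
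Its summands have norm $O(1/\Lambda)$. Hence (S.1) gives $\mathbb P(\|z_i^C\|>1)\le e^{-\log^2n}$. Since always $\|z_i^C\|\le n$,
$$\mathbb E\|x_i^C-z_i^C\|\le ne^{-\log^2n}.\tag{S.5}$$

*The projection removes the bias.* Let $I=\mathbb I\{w_i^C=y\}$ and $\gamma_j=\mathbb E[I(A_{ij}-q)]$. By exchangeability, $\gamma_j$ depends only on $w_j^D$ and on whether $j\in S$. If $j\in S$ and $j'\notin S$ have the same weight, then $I$ is symmetric in $A_{ij}$ and $A_{ij'}$. Therefore
$$\gamma_j-\gamma_{j'}=\{p(1-q)-q(1-p)\}\,\mathbb E[I\mid A_{ij}=1,A_{ij'}=0]=\Delta\{\pi_{D,y}+O(1/\Lambda)\}.$$
For the last equality, changing two entries shifts the score by $O(1/\Lambda)$. Because of the Gaussian term, this changes its law by $O(1/\Lambda)$ in total variation.

The projection $Q_D$ annihilates the sum of the messages in each weight class. In the sum $\sum_j\gamma_jw_j^DQ_Dx_j^D$ we may thus subtract any constant from the $\gamma_j$ of a class. Subtract $\gamma_{j'}$, or subtract $\gamma_j-\Delta\pi_{D,y}$ if the class lies inside $S$. Only nodes of $S$ remain, and we obtain
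$$\Big\|\mathbb E[Iz_i^C]-\frac{(1+\varepsilon)\pi_{D,y}}mQ_DM_D\Big\|\lesssim\frac{N_D}\Lambda.$$
This accounts for $\xi$.

*The fluctuation is small.* There are $O(k/L)$ independent vectors $Ix_i^C$. Each has norm at most $1$ and second moment $O(\rho)$ in every unit direction. By (S.1), their centred sum has norm $O(\sqrt{k/L})$ w.o.p. By Bernstein's inequality, its component along $u$ is $O(\sqrt{\rho k/L}\,\log n)$ w.o.p. Dividing by $k_C$ and using (S.5) proves (S.4).

**Step 3: amplification.** We work on the event that all sets are balanced and that (S.4) holds whenever $N_D\le\log^{-2}n$. Define
$$\omega_{C,\ell}=\frac{|S\cap V_\ell|}{k_C}\,\frac{1+\varepsilon}m\sum_{y\in F}y\,\pi_{D,y}.$$
By Step 1, $\omega_{C,\ell}\asymp1/L$ and $\sum_{\ell\in C}\omega_{C,\ell}\ge r:=1+\varepsilon/2$.

Put $g_C=k^{-1/2}$ at level $t_0$, and $g_C=\sum_{\ell\in C}\omega_{C,\ell}g_D$ at higher levels. Then $g_C\ge r^{t-t_0}k^{-1/2}$ at level $t$. The choice of $L$ gives $r^{L-L_0-t_0}\ge\sqrt n$ for large $n$. So there is a first level $t_1>t_0$ at which some $g_C$ is at least $\log^{-3}n$.

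We prove by induction that, on the levels $t_0,\dots,t_1$,
$$\|M_C\|\lesssim\sqrt L\,g_C,\qquad N_C\le g_C\log n.\tag{S.6}$$
At level $t_0$ both quantities are $O(g_C)$. Suppose that the second bound holds below level $t\le t_1$. Then $N_D\le\log^{-2}n$ on those levels, so (S.4) applies up to level $t$. Summing it over $\ell$ and $y$ gives
$$M_C=\sum_{\ell\in C}\omega_{C,\ell}Q_DM_D+\xi_C+\zeta_C,\tag{S.7}$$
where, at level $t$,
$$\|\xi_C\|\lesssim\frac{\log n}\Lambda\,g_C,\qquad\|\zeta_C\|\lesssim\sqrt L\,r^{t_0-t}g_C,\qquad|\langle\zeta_C,u\rangle|\lesssim\frac{r^{t_0-t}}{\sqrt{\log n}}\,g_C.$$

The numbers $\omega_{C,\ell}g_D/g_C$ sum to one. Hence the maximum of $\|M_C\|/g_C$ increases by at most $O(\log n/\Lambda+\sqrt L\,r^{t_0-t})$ at level $t$. These increments sum to $O(\sqrt L)$, which proves the first bound with a constant independent of $t$. Taking norms in (S.4) then gives $N_C\lesssim\sqrt L\,g_C$. This implies the second bound for large $n$, and completes the induction.

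If a basis vector $x\in\mathcal X$ of some $H_D$ satisfies $|\langle x,u\rangle|\ge\rho$, we are done. Suppose that none does. The messages have norm at most $1$, so $\dim H_D\le1/\rho+|F|$. It follows that
$$\|u-Q_Du\|\lesssim\sqrt\rho=\log^{-2}n.$$
By (S.6) and (S.7), the minimum of $\langle M_C,u\rangle/g_C$ decreases at level $t$ by at most
$$O\Big(\frac{\sqrt L}{\log^2n}+\frac{\log n}\Lambda+\frac{r^{t_0-t}}{\sqrt{\log n}}\Big).$$
The total over at most $L$ levels is $O(\log^{-1/2}n)$. At level $t_0$ the minimum is at least $m/2$, because all sets are balanced.

Thus some $C$ of level $t_1$ has $\langle M_C,u\rangle\ge(m/4)\log^{-3}n$. The vector $M_C$ is a combination of messages with nonnegative coefficients whose sum is at most $2$. One of these messages therefore satisfies $\langle x_j^C,u\rangle\ge\rho$.

Finally, Algorithm 2 reads only entries that join different colours. ∎

### S3. Proof of Theorem 3

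Fix a community node $o$, and let $S$ be its community with $o$ removed.

**Step 1: the candidate sets.** Every set $U$ has at most $16k/\rho^2\le k\kappa$ nodes. Suppose that $|\langle x,u\rangle|\ge\rho$. The coordinates with $|x_j|<\rho/(4\sqrt k)$ contribute at most $\rho/2$ to this inner product. By the Cauchy–Schwarz inequality, at least $\rho^2|S|/4$ of the remaining coordinates lie in $S$. Since $L=O(\log n)$, some $U$ satisfies $|U\cap S|\ge2k/\kappa$.

**Step 2: concentration.** Assumption 1 and $\liminf\lambda>0$ give
$$k\kappa v+k\Delta\lesssim\Lambda^2\kappa^{-9}.\tag{S.8}$$
Up to a constant, the left side bounds the total variance of any $k\kappa$ entries in one row, each having an endpoint in $S\cup\{o\}$. By Bernstein's inequality, a fixed sum of this kind is w.o.p. within $B-1$ of its mean.

Condition on the colouring and on the output of the initialization. The edges inside a colour class keep their original law. For each $U$, put $S'=S\cap U$, and define $\theta\in\mathbb R^U$ by $\theta_j=q+\Delta\,\mathbb I\{j\in S\}$. Apply the matrix Bernstein inequality to the centred entries of $\boldsymbol A_{U\times U}$ that have an endpoint in $S'$. By (S.8), w.o.p. for all $U$,
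$$\|\boldsymbol A_{S'\times U}-\mathbf 1\theta^\top\|_{\rm op}\le B.\tag{S.9}$$

Likewise, whenever $|S'|\ge k/(2\kappa)$, we have
$$\Big||S'|^{-1}\sum_{i\in S'}A_{ij}-q-\Delta\,\mathbb I\{j\in S\cup\{o\}\}\Big|\le\Delta/4\tag{S.10}$$
for all $j$ of the colour of $U$. The same bound holds for all $j\in[n]$ when $S'$ is replaced by any $S\cap V_\ell$. Indeed, these sets depend only on the colouring, and w.o.p. they have at least $k/\kappa$ nodes.

We also use the following observation. If each coordinate of $\theta'$ is within $\Delta/4$ of that of $\theta$, then thresholding any vector $\hat\theta$ gives a set $T$ with
$$|T\triangle S'|\le16\|\hat\theta-\theta'\|^2/\Delta^2.\tag{S.11}$$

**Step 3: screening.** Take the set $U$ found in Step 1. By (S.9) and Fact 1(a), w.o.p. one of the $n$ runs has error $O(B\kappa^{5/2}/\sqrt k)$. By (S.11), its set $T$ satisfies $|T\triangle S'|\lesssim k\kappa^{-3}$. Hence $|T|\ge k/\kappa$ and $|T\setminus S|/|T|=o(1)$.

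All candidate sets are independent of row $o$. So w.o.p. the criterion of each eligible candidate equals $p-\Delta|T\setminus S|/|T|$ up to an error of at most $B\kappa/k=o(\Delta)$. The selected triple therefore also has $|T\setminus S|/|T|=o(1)$. From now on $U$ is the selected set. Then $s:=|S'|\ge k/(2\kappa)$.

**Step 4: purification and voting.** Let $T_h$ be the set that enters round $h$, and let $d_h=2^{-h-2}$. We show that $|T_h\triangle S'|\le d_hs/2$ for $h\ge1$.

In round $0$, Fact 1(b) and (S.9) give an estimate within $O(B\sqrt{\kappa/k})$ of $\theta$. Hence $|T_1\triangle S'|\lesssim k\kappa^{-7}=o(s)$.

Suppose that the bound holds for $h$. Let $\bar\theta$ be the mean of the rows of $\boldsymbol A_{S'\times U}$. When centred at $\bar\theta$, these rows sum to zero and still have operator norm at most $B$. Deleting at most $d_hs/2$ of them therefore moves their mean by $O(B\sqrt{d_h/s})$. At most a proportion $d_h$ of $T_h$ lies outside $S'$, so Fact 1(b) gives an estimate within $O(B\sqrt{d_h/s})$ of $\bar\theta$. By (S.10) and (S.11),
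$$|T_{h+1}\triangle S'|\lesssim\frac{d_hB^2}{s\Delta^2}\lesssim d_hs\,\kappa^{-6},$$
which is at most $d_{h+1}s/2$ for large $n$.

After the last round the error is less than one, so $T=S'$. Two applications of (S.10) give $T'=S\cap V_\ell$ and $\hat S(o)=S\cup\{o\}$.

**Step 5: the output.** Take a union bound over $o$. W.o.p. every community has edge density at least $\tau$, so it is returned. Any other returned set contains no community node.

If there are no irregular nodes, such a set lies in the background. By Bernstein's inequality, a given set of $N\ge k/2$ background nodes has density at least $\tau$ with probability at most $\exp\{-\Omega(N^2\Delta^2/(v+\Delta))\}$. Moreover,
$$\frac{k\Delta^2}{v+\Delta}\gtrsim\min(\lambda n/k,\ \Lambda)\gtrsim\log^{100}n.$$
A union bound over the at most $n^N$ sets of each size excludes them all. ∎

### S4. Proof of Theorem 2

Let $R_a^t=d\mathbb P_a^t/d\mathbb P_K^t$, and let $\bar R^t$ be its average over $a\in[K-1]$. Write $\mathbb E_K$ for expectation when the root is a background node. Put $\eta=\Delta/q$, so that $\eta\to0$ and $nq\eta^2\beta^2\to\lambda_0$.

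**Step 1: an exact recursion.** The observation attached to a child of the root consists of its revealed type, if any, and its observed subtree of depth $t$. Let $\mathbb M$ be the law of this observation when the type of the child has law $\pi$. Let $\varpi_a$ be the corresponding posterior probability of type $a$.

Under $\mathbb P_K^{t+1}$ these observations form a Poisson process with intensity $nq\,\mathbb M$. Under $\mathbb P_a^{t+1}$ the intensity is $nq(1+\eta\varpi_a)\,\mathbb M$. Hence
$$\log R_a^{t+1}=\sum_{\text{children}}\log(1+\eta\varpi_a)-nq\eta\,\mathbb E_{\mathbb M}\varpi_a.\tag{S.12}$$
Define $\Gamma_{ab}^0=0$ and $\Gamma_{ab}^{t+1}=nq\eta^2\,\mathbb E_{\mathbb M}\varpi_a\varpi_b$. Bayes' formula gives
$$\Gamma_{ab}^{t+1}=nq\eta^2\beta^2\Big\{(1-\gamma\beta)\,\mathbb E_K\frac{R_a^tR_b^t}{\pi_K+(1-\pi_K)\bar R^t}+\gamma\,\mathbb I\{a=b\}\Big\}.\tag{S.13}$$
By symmetry, $\Gamma^t$ is determined by $s_t=\Gamma_{12}^t\ge0$ and $r_t=\Gamma_{11}^t-\Gamma_{12}^t\ge0$.

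**Step 2: its limit.** Take any subsequence of $n$, with depths $t=t(n)$, along which $(s_t,r_t)$ tends to a finite limit $(s,r)$. The compound Poisson sums in (S.12) have jumps of size at most $\eta$. Under $\mathbb P_K^t$, the variables $\log R_a^t$ have covariances $(1+O(\eta))\Gamma_{ab}^t$ and means $-(1+O(\eta))\Gamma_{aa}^t/2$. Thus any fixed number of the $R_a^t$ converge jointly in law to
$$\Xi_s\,e^{\sqrt rZ_a-r/2},\qquad\text{where }\Xi_s=e^{\sqrt sZ-s/2}$$
and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

The exponential formula for Poisson processes gives $\mathbb E_K(R_1^t)^3\le\exp(4\Gamma_{11}^t)$ for large $n$. By exchangeability, the mean squared difference between $\bar R^t$ and the average of $R_1^t,\dots,R_j^t$ is therefore $O(1/j)$. It follows that $\bar R^t$ converges to $\Xi_s$, jointly with the other variables.

The third moment bound and $\phi_0>0$ allow us to pass to the limit in (S.13). Put
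$$\chi(s)=\mathbb E\frac{\Xi_s^2}{\phi_0+\phi_1\Xi_s}.$$
Since the subsequence was arbitrary, the following relations hold uniformly in $t$ while $(s_t,r_t)$ stays in a bounded set:
$$s_{t+1}=\lambda_0\chi(s_t)+o(1),\qquad r_{t+1}=\lambda_0\chi(s_t)(e^{r_t}-1)+\lambda_0\gamma+o(1),\tag{S.14}$$
$$\mathrm{TV}(\mathbb P_1^t,\mathbb P_2^t)=\tfrac12\,\mathbb E_K|R_1^t-R_2^t|=2\Phi\big(\sqrt{r_t/2}\big)-1+o(1).\tag{S.15}$$

By Section S1, $\chi(1)=1/\lambda_c$. The function $\chi$ is nondecreasing, because $x^2/(\phi_0+\phi_1x)$ is convex and the $\Xi_s$ have the marginal laws of a martingale. For $s\le1$, Proposition 1(iii) with $\mu=\sqrt s$ and the Cauchy–Schwarz inequality give $m(f)^2\le\chi(s)e^{1-s}\nu(f)$ for every $f$. Hence
$$\chi(s)\ge e^{s-1}/\lambda_c\ge s/\lambda_c\qquad(0\le s\le1).\tag{S.16}$$

**Step 3: the two phases.** Let $\vartheta=\lambda_0/\lambda_c$.

Suppose that $\vartheta<1$, and put $r_*=2\lambda_0\gamma/(1-\vartheta)$. For small $\gamma$ we have $\vartheta(e^{r_*}-1)+\lambda_0\gamma<r_*$. By (S.14), for large $n$ the pair $(s_t,r_t)$ never leaves $[0,1]\times[0,r_*]$. Part (i) follows from (S.15).

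Suppose that $\vartheta>1$. For each fixed $t$, the pair $(s_t,r_t)$ converges to the solution of (S.14) without error terms. By (S.16) and the monotonicity of $\chi$, this solution has $s_t\ge1$ from some step on. From that step, $r_{t+1}\ge\vartheta r_t+\lambda_0\gamma$, so $r_t\to\infty$. Part (ii) follows from (S.15). ∎

## References

Alon, N., R. Yuster, and U. Zwick (1995). Color-coding. *Journal of the ACM 42*, 844–856.

Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. *Proceedings of STOC*. arXiv:1611.02315.

Chen, Y. and J. Xu (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research 17*.

Chin, B., E. Mossel, Y. Sohn, and A. S. Wein (2025). Stochastic block models with many communities and the Kesten–Stigum bound. *Proceedings of COLT*. arXiv:2503.03047.

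Decelle, A., F. Krzakala, C. Moore, and L. Zdeborová (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E 84*, 066106.

Deshpande, Y. and A. Montanari (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics 15*, 1069–1128.

Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research 18*, 1–45.

Hajek, B., Y. Wu, and J. Xu (2018). Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *Journal of Applied Probability 55*, 325–352.

Hopkins, S. B. and D. Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *Proceedings of FOCS*.

Huber, P. J. (1965). A robust version of the probability ratio test. *The Annals of Mathematical Statistics 36*, 1753–1758.

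Javanmard, A., A. Montanari, and F. Ricci-Tersenghi (2016). Phase transitions in semidefinite relaxations. *Proceedings of the National Academy of Sciences 113*, E2218–E2223.

Kanade, V., E. Mossel, and T. Schramm (2016). Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory 62*, 5906–5917.

Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. *The Annals of Probability 33*, 1060–1077.

Lai, K. A., A. B. Rao, and S. Vempala (2016). Agnostic estimation of mean and covariance. *Proceedings of FOCS*.

Montanari, A. (2015). Finding one community in a sparse graph. *Journal of Statistical Physics 161*, 273–299.

Sohn, Y. and A. S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Steinhardt, J., M. Charikar, and G. Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *Proceedings of ITCS*. arXiv:1703.04940.

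Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Wilson, J. D., J. Palowitch, S. Bhamidi, and A. B. Nobel (2017). Community extraction in multilayer networks with heterogeneous community structure. *Journal of Machine Learning Research 18*, 5458–5506.

Yuan, Q., B. Liu, D. Li, and Y. Ma. Community extraction of network data under stochastic block models. *Statistica Sinica*. doi:10.5705/ss.202022.0372.

Zhang, P., C. Moore, and M. E. J. Newman (2016). Community detection in networks with unequal groups. *Physical Review E 93*, 012303.

Zhao, Y., E. Levina, and J. Zhu (2011). Community extraction for social networks. *Proceedings of the National Academy of Sciences 108*, 7321–7326.
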